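# Video Retrieval Under Takedowns: Minimax Regret and the Need to Learn From Dissimilar Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng et al. model personalized video retrieval as a contextual bandit. The mean reward is Lipschitz in a $d_C$-dimensional context and smooth around the best video in a $d_V$-dimensional feature space. Their regret bound is $\tilde O(T^{(d+1)/(d+2)})$ with $d=d_V+d_C$. We determine how far this guarantee extends when videos are taken down, none are added, and both smoothness conditions hold in every round. The horizon $T$ is known, and distinct videos may share a feature vector. For catalogs of unrestricted size, the minimax regret has the same form, up to a factor $\log^{3/2}T$, with $d=d_V+\max\{d_V,d_C\}$. Learners that use only the feedback of similar users cannot do better than $d=2d_V+d_C$, although no assumption relates the tastes of dissimilar users. For takedowns fixed in advance, we find the minimax regret up to the same factor for every catalog size $n\ge T^5$; the exponent changes only for extremely large catalogs. If takedowns can react to the videos shown, $T^2$ videos already deny neighborhood-based learners the original rate, while our algorithm retains it whenever $d_C\ge d_V$.**

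***Index Terms*—Contextual bandit, video retrieval, local smoothness, dying arms, minimax lower bound**

## I. Introduction

The catalog of a video service changes while the service is learning what its users like. Feng et al. [1] designed two retrieval algorithms, ACT and SACT, for a nearly infinite and growing catalog. Both estimate the value of a video cluster from the feedback of users with similar contexts. On a fixed catalog, the exponent in their regret bound is known to be optimal [4], [5]. We ask how far the bound extends to the other kind of change, the removal of videos, which [1] does not treat.

The question is nontrivial because of an asymmetry in the assumptions of [1]. Rewards are Lipschitz in the context everywhere, but in the video space only the surroundings of the best video are constrained. Any other cluster may hide excellent videos among poor ones, and a takedown may uncover them. Evidence against a cluster can therefore become obsolete even though no video's mean reward changes.

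Divide the videos into $K$ clusters and the users into $N$ groups. A group may have to search all clusters again whenever its best cluster disappears, which suggests $NK^2$ cluster tests in total. We show that about $K(K+N)$ suffice. The reason is that all groups depend on the same supply of $K$ clusters. Many groups can be displaced many times only if they often share a best cluster, and then they can find it by copying one another.

Throughout, write
$$\mathcal R(d)=T^{\frac{d+1}{d+2}},\qquad d_0=d_V+d_C,\qquad d_*=d_V+\max\{d_V,d_C\}.$$
In the model of Section III, our contributions are as follows.

- We give an algorithm with regret $O(\mathcal R(d_*)\log^{3/2}T)$ for catalogs of any size, even when contexts and takedowns are chosen adaptively (Theorem 1).
- We prove a matching lower bound. For contexts and takedowns fixed in advance, we determine the minimax regret within a factor $O(\log^{3/2}T)$ for every catalog size $n\ge T^5$ (Theorem 3).
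- We show that neighborhood-based learners suffer $\Omega(\mathcal R(2d_V+d_C))$ on catalogs of unrestricted size. With adaptive takedowns, they suffer $\Omega(\mathcal R(d_0+\frac{d_V}{d_V+1}))$ on catalogs of at most $T^2$ videos (Theorem 4).

Section II reviews related work, and Section III states the model. Sections IV and V analyze two algorithms. Section VI proves the lower bounds, Section VII compares the results, and Section VIII concludes.

## II. Related Work

ACT and SACT build on tree-based bandit algorithms [2], [3]. The one-sided smoothness condition is the one used by Azar et al. [3]. Lu et al. [4] and Slivkins [5] established the rate $\mathcal R(d_0)$, up to lower-order factors, for Lipschitz contextual bandits. Slivkins also allows the available arms to change. However, he assumes a Lipschitz condition between all pairs of arms, under which no cluster can hide a good video.

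Changing arm sets are studied as sleeping bandits [6], mortal bandits [7], dying experts [8] and, recently, arriving arms [9]. The best bound we know how to obtain from earlier work, for unrestricted catalogs and takedowns fixed in advance, runs a ranking-regret algorithm [6] or a switching algorithm [10] in each group. This gives $\tilde O(\mathcal R(2d_V+d_C))$, and Theorem 1 improves its exponent for all $d_V,d_C\ge1$.

Lower bounds that restart the learner by deleting arms appear in [6], [8], with adversarial rewards. Our constructions produce such restarts with a fixed reward function. Retesting arms on several time scales is standard in nonstationary bandits [11], [12], and we borrow that idea.

The closest algorithmic idea is due to Awerbuch et al. [13], whose users mix random probes with the recommendations of random other users. The harmonic sum in Lemma 3 follows that idea. In their setting, preferences are static and a good product is recognized on sight. Awerbuch and Kleinberg [14] study collaboration in adversarial bandits. In our setting, the optimal value is unknown and falling, and a cluster can look good for a long time before deteriorating. The main work is to make copying succeed at the minimax rate under these conditions.

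## III. Problem Formulation

### A. System Model

Fix integers $d_V,d_C\ge1$. Constants depend only on these, and the known horizon $T$ is assumed sufficiently large. All norms are maximum norms.

Each video has a feature vector in $[0,1]^{d_V}$, and $l(v,v')$ is the distance between feature vectors. Distinct videos may be at distance zero, as the dissimilarity of [1] permits. Contexts lie in $[0,1]^{d_C}$. The catalogs are finite sets
$$\mathcal V_1\supseteq\mathcal V_2\supseteq\dots\supseteq\mathcal V_T\neq\emptyset .$$

In round $t$, the learner sees $\mathcal V_t$ and a context $c_t$, shows $v_t\in\mathcal V_t$, and receives $r_t\in[0,1]$. The conditional mean of $r_t$ is $\mu(v_t,c_t)$, where $\mu$ is fixed and unknown. An instance is *oblivious* if all $(\mathcal V_t,c_t)$ are fixed in advance. It is *adaptive* if they may depend on earlier videos and rewards. The learner's random choices are private.

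### B. Regret

Let $\mu_t^*=\max_{v\in\mathcal V_t}\mu(v,c_t)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\mu_t^*-\mu(v_t,c_t)\big).$$
Every instance must satisfy the following condition. It is Assumption 2 of [1], with unit constant, applied to the current catalog.

**Assumption 1.** *For all $v,c,c'$, we have $|\mu(v,c)-\mu(v,c')|\le\|c-c'\|$. In every round, some maximizer $v_t^*$ satisfies $\mu_t^*-\mu(v,c_t)\le l(v_t^*,v)$ for all $v\in\mathcal V_t$.*

Unrestricted uploads cannot be allowed together with takedowns. A catalog consisting in each round of two new videos at opposite corners, with means $0$ and $1$ in random order, satisfies Assumption 1 and forces regret $T/2$.

### C. Groups and Clusters

For $\epsilon=2^{-M}$, partition the context space into $N=\epsilon^{-d_C}$ cubes of side $\epsilon$, called *groups*. Partition the feature space into $K=\epsilon^{-d_V}$ such cubes, called *clusters*. A cluster is *live* while it contains an available video, and *dead* afterwards. To *play* a cluster is to show any available video in it.

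### D. Local Learners

**Definition 1.** *A learner is $\rho$-local if the following holds whenever any two arriving contexts are equal or more than $\rho$ apart. In every round $t>T/2$, the feature vector of $v_t$ is determined by:*

1. *the learner's random seed and the history up to round $T/2$;*
2. *the contexts, and the number of available videos at each feature vector, in rounds $1,\dots,t$;*
3. *the rewards of earlier rounds with context $c_t$.*

*The choice among videos with that feature vector is unrestricted.*

Suppose that empty clusters are skipped and that a cluster's video is redrawn in every round, as in the experiments of [1]. Then SACT is $\rho$-local with $\rho=O((\log T/T)^{1/(d_0+2)})$. So is ACT, if a node counts as expanded only when the current neighborhood's own count calls for it.

## IV. Copy-and-Challenge Algorithm

### A. Algorithm Description

Each group holds at most two clusters, an *incumbent* and a *challenger*. Let $P_j$ be the number of groups currently holding cluster $j$. A *draw* returns a live cluster $j$ with probability proportional to $1+P_j$. Groups interact only through these draws.

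Put $L=\lceil2\ln T\rceil$ and $b=L/\epsilon$. Each group runs Algorithm 1, which advances only in that group's rounds. A draw is made in the round in which the drawn cluster is first played.

**Algorithm 1 (one episode, repeated until the horizon).**

1. If the group has no live incumbent, draw one.
2. For $a=1,2,\dots$:
   - Play the incumbent $b$ times; these rounds form *batch* $a$. If it is dead when due to be played, end the episode.
   - For each $m\in\{0,\dots,M\}$ such that $2^m$ divides $a$, run a *challenge*:
     - Call the last $2^m$ batches a *block of order $m$*. Let $\bar r$ be the average reward in this block.
     - Draw a challenger and play it up to $4^mL$ times.
     - Drop it if it is dead when due to be played, or if after $u$ plays its total reward is below
       $$u(\bar r+7\cdot2^{-m})-2^mL.\tag{1}$$
     - If it completes all its plays without being dropped, it *wins*. Toss a fair coin. On heads, it becomes the incumbent. On tails, release both clusters. In either case, end the episode.

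A challenger is compared with the incumbent's past rewards, which the environment can no longer alter. The coin ensures that misleading wins also lead to fresh draws.

### B. Regret Analysis

For a given group, let $F_t$ be the supremum of $\mu(v,c)$ over $v\in\mathcal V_t$ and contexts $c$ in the group. This quantity is nonincreasing, and $\mu_t^*\le F_t\le\mu_t^*+\epsilon$ in the group's rounds.

For the analysis, each group has a *home*. In its first round, and in each of its rounds in which the previous home is dead, the home is reset to the cluster of $v_t^*$. Otherwise it is unchanged.

**Lemma 1.** *Suppose $j$ is a group's home in its round $s$. From round $s$ on, every play by the group has mean at most $F_s$, and each of its plays of $j$ has mean at least $F_s-3\epsilon$.*

*Proof:* The first claim follows from the monotonicity of $F$. For the second, let $j$ have become the home in round $s'\le s$. A video $v$ of cluster $j$ shown in round $t\ge s$ was available in round $s'$. Hence
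$$\mu(v,c_t)\ge\mu(v,c_{s'})-\epsilon\ge\mu_{s'}^*-2\epsilon\ge F_{s'}-3\epsilon\ge F_s-3\epsilon.\qquad\blacksquare$$

For $t,w\le T$, let $I$ consist of the first $w$ rounds from $t$ on that have the same group and the same kind (batch or challenge) as round $t$. If that many rounds exist, consider the inequality
$$\Big|\sum_{s\in I}\big(r_s-\mu(v_s,c_s)\big)\Big|\le\sqrt{wL}.\tag{2}$$
Membership in $I$ is decided before the reward is seen. By the Azuma–Hoeffding inequality, the probability that any inequality (2) fails is at most $2T^2e^{-2L}\le2/T^2$.

A block of order $m$ has $2^mb\ge4^mL$ rounds, so (2) bounds the error of its average by $2^{-m}$. It also bounds the error of every partial sum in the corresponding challenge by $2^mL$.

Call a challenge of order $m$ that starts in round $s$ *promising* if $\bar r\le F_s-10\cdot2^{-m}$. This is determined before the challenger is drawn.

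**Lemma 2.** *The following hold as long as no inequality (2) has failed.*

*(a) If the incumbent is the home in the first round of an episode, then no challenge in that episode is promising and no challenger wins.*

*(b) If a promising challenge draws the home, the challenger is not dropped while it is live.*

*Proof:* (a) Let $s$ be the first round of the episode. Lemma 1 and $\epsilon\le2^{-m}$ give $\bar r\ge F_s-4\cdot2^{-m}$ for each block of order $m$. Since $F$ is nonincreasing, its challenge is not promising. By (1), a winner has average reward at least $\bar r+6\cdot2^{-m}\ge F_s+2\cdot2^{-m}$. By Lemma 1 and (2), that average is at most $F_s+2^{-m}$, a contradiction.

(b) Let the challenge start in round $s$. After $u$ plays, its total reward is at least $u(F_s-3\epsilon)-2^mL$. This is at least (1), because the challenge is promising. ∎

Call a draw *useful* if it selects an incumbent or starts a promising challenge. Let $U$ be the number of useful draws over all groups.

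**Lemma 3.** $\mathbb EU\le2K(K+2N)(1+\ln N)+1$.

*Proof:* We may toss each challenger's coin when the challenger is drawn and keep it private until it is needed. This does not change the law of the process.

Let $\sigma$ be the first round at whose end an inequality (2) fails, with $\sigma=T$ if none does. There is at most one draw per round, so draws after $\sigma$ contribute at most $2/T\le1$ in expectation. Consider only rounds $t\le\sigma$, a condition determined before round $t$.

A useful draw *locks* its group on $j$ if $j$ is the home, the draw returns $j$, and, in the case of a challenger, the coin is heads. By Lemma 2, the group then holds $j$ and makes no further useful draw for as long as $j$ is live. Indeed, a locked challenger is never dropped and becomes the incumbent on finishing its plays, after which part (a) applies.

Fix $j$, and suppose that it is live and that $y$ locks on it have occurred. They belong to different groups, so $P_j\ge y$. A further useful draw by a group with home $j$ is possible only if $y\le N-1$. The total weight in a draw is at most $K+2N$, so that draw produces a lock with conditional probability at least
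$$\frac{1+y}{2(K+2N)}.$$
The expected number of such draws made while the lock count equals $y$ is therefore at most $2(K+2N)/(1+y)$. Sum over $y=0,\dots,N-1$ and over the $K$ clusters. ∎

**Theorem 1 (Regret Bound of Copy-and-Challenge).** *For $1/T\le\epsilon\le1$, on every adaptive instance satisfying Assumption 1,*
$$R_T=O\Big(\epsilon T\log T+\frac{K(K+N)}{\epsilon}\log^3T\Big).$$
*For $\epsilon$ within a factor $2$ of $(\log^2T/T)^{1/(d_*+2)}$, this is $O(\mathcal R(d_*)\log^{3/2}T)$.*

*Proof:* The regret of round $t$ is at most its *loss* $g_t=F_t-\mu(v_t,c_t)\in[0,1]$. Write $g(I)=\sum_{t\in I}g_t$.

*1) Episodes.* Let $Z$ be the number of episodes begun and $W$ the number of wins. In each group, at most $K$ episodes end because the incumbent is dead. Hence $Z\le N+NK+W$.

Half of the wins, in expectation, are followed by tails. Each tails, except possibly the last in each group, is followed by a useful draw. Thus $\mathbb EW\le2\mathbb EU+2N$, and Lemma 3 gives
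$$\mathbb EU+\mathbb EZ=O\big(K(K+N)\log T\big).\tag{3}$$

For the next two steps, assume that all inequalities (2) hold. The opposite event contributes at most $2/T$ to the regret.

*2) Batches.* Call a completed block $I$ *costly* if $g(I)>12b$, and let $Q$ be the number of costly blocks. Consider one of order $m$, with first round $s'$, whose challenge starts in round $s$. By (2),
$$\bar r<F_{s'}-11\cdot2^{-m}.$$
Its challenge is therefore promising unless $F_{s'}-F_s>2^{-m}$.

For a fixed group and order, the intervals $[s',s]$ are disjoint, and $F$ falls by at most $1$ in total. The exception thus occurs at most $2^m$ times. In addition, at most $M+1$ completed blocks per episode never have their challenge started. Hence
$$Q\le U+2N/\epsilon+(M+1)Z.$$

A single batch is never costly. The completed batches are therefore partitioned by the maximal completed blocks that are not costly. Each of these has order $M$, or a costly parent, or an uncompleted parent, where the parent is the enclosing block of the next order. These three kinds number at most $\epsilon T/b$, $2Q$ and $MZ$, respectively. Allowing one unfinished batch per episode, the total loss $B$ in batches satisfies
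$$B\le12\epsilon T+12b(2Q+MZ)+bZ.\tag{4}$$

*3) Challenges.* Consider a challenge on a block $I$ of order $m$. Suppose it starts in round $s$ and has $u$ plays. Since $F_t\ge F_s$ on $I$,
$$F_s-\bar r\le\frac{g(I)}{2^mb}+2^{-m}.$$
The challenger was not dropped after $u-1$ plays. By (1) and (2), its total loss is at most
$$1+(u-1)\big(F_s-\bar r-7\cdot2^{-m}\big)+2^{m+1}L\le3\cdot2^mL+2^m\epsilon\,g(I),$$
where we used $u\le4^mL$.

Blocks of order $m$ are disjoint and number at most $T/(2^mb)$. Their challenges therefore lose at most $3\epsilon T+2^m\epsilon B$. Summing over $m$ and adding the batches gives
$$\sum_tg_t\le3B+3(M+1)\epsilon T.\tag{5}$$

Combine (3)–(5) with the bound on $Q$, using $1/\epsilon\le K$ and $M,L=O(\log T)$. This proves the first claim. The second follows from $K(K+N)\le2\epsilon^{-d_*}$ and $d_*\ge2$. ∎

When $d_C\ge d_V$, we have $d_*=d_0$. Arbitrary takedowns then cost only a logarithmic factor relative to a fixed catalog.

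## V. Random Representative Algorithm

For oblivious instances with moderate catalogs, standard ingredients give a second bound. Order the videos uniformly at random, and represent each live cluster by its first available video. Each group runs the sleeping-bandit index rule of [6] on the current representatives. It shows the one maximizing $\hat\mu+\sqrt{L/u}$, where $u$ and $\hat\mu$ are the number and the average reward of the group's earlier plays of that video. The index is infinite if $u=0$.

**Theorem 2 (Regret Bound of Random Representatives).** *For a suitable $\epsilon$, on every oblivious instance satisfying Assumption 1 with $|\mathcal V_1|\le n$, where $n\ge2$,*
$$R_T=O\Big(T\Big(\frac{\log n\,\log T}{T}\Big)^{1/(d_0+2)}\Big).$$

*Proof:* List a cluster's videos by removal time, breaking ties arbitrarily. The $i$th from the end can become a representative only if it precedes the $i-1$ later videos in the random order. This has probability $1/i$. Thus the number $A$ of group–video pairs ever played satisfies $\mathbb EA\le NK(1+\ln n)$.

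Apply (2) to rounds with the same group and the same video. Except with probability $2/T^2$, the representative of the cluster of $v_t^*$ always has index at least $\mu_t^*-2\epsilon$. On the same event, a shown video with $u\ge1$ has index at most $\mu(v_t,c_t)+\epsilon+2\sqrt{L/u}$.

A pair played $w$ times therefore contributes regret at most $3\epsilon w+5\sqrt{Lw}$. The Cauchy–Schwarz and Jensen inequalities give
$$R_T\le3\epsilon T+5\sqrt{LTNK(1+\ln n)}+1.$$
Take $\epsilon$ within a factor $2$ of $\min\{1,(L\ln n/T)^{1/(d_0+2)}\}$. ∎

If there are only uploads, the same proof applies with each cluster's oldest video as its representative and $A\le NK$. In this model, growth alone therefore preserves the rate of [1].

## VI. Lower Bounds

### A. Hard Instances

The construction has integer parameters $q\ge8$ and $S\ge1$, a probability $p\in(0,1)$, and a radius $h\ge0$. Put $k=q^{d_V}$ and $G=q^{d_C}$, and assume
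$$2SG\le T\le SGkq^2/8,\qquad k\le T/2.\tag{6}$$
The *sites* are the origin and the $k$ feature vectors in $\{1/q,\dots,1\}^{d_V}$. The *types* are the $G$ contexts in $\{1/q,\dots,1\}^{d_C}$.

*1) Phases.* Let $\tau=\lfloor T/(2SG)\rfloor$, so that $T/4\le SG\tau\le T/2$. The last $SG\tau$ rounds form phases $1,\dots,S$. In each, every type arrives $\tau$ times in a fixed order. The earlier rounds form phase $0$ and use one fixed type.

*2) Favorites.* Initially all sites are open, and the favorite $J_{x,0}$ of every type $x$ is the origin. After each phase, all sites within distance $h$ of a favorite of that phase are closed, including the favorites themselves. In phase $s\ge1$, the favorite $J_{x,s}$ is uniform on the open sites.

*3) Videos.* Each site carries $\lceil2Tp^{-S}\rceil$ videos. Independently of everything else, each video has a lifetime $\lambda(v)\in\{0,\dots,S\}$ with $\Pr(\lambda(v)\ge s)=p^s$. At the start of phase $s$, we remove all videos with $\lambda(v)<s$ and all videos at closed sites.

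*4) Rewards.* Rewards are Bernoulli. Let $\Delta_s=(2-s/S)/(4q)$, which decreases strictly from $1/(2q)$ to $1/(4q)$. The bonus $\beta_x(v)$ equals $\Delta_s$ if $v$ lies at $J_{x,s}$ and $\lambda(v)\ge s$. Otherwise it is zero.

We use three versions.

- **Version A (oblivious).** Within a phase, the types draw their favorites independently. Set $h=0$, $p=T^{-2}$ and
$$\mu(v,c)=\tfrac12+\max_x\beta_x(v)\,(1-2q\|c-x\|)_+ .$$
- **Version B (oblivious).** All types share one favorite $J_s$, and hence one bonus $\beta$. Set $h=0$, $p=T^{-2}$ and $\mu(v,c)=\frac12+\beta(v)$.
- **Version C (adaptive).** All types share one favorite, and $\mu(v,c)=\frac12+\beta(v)$. Take $1/q\le h\le1/2$ and $p=1-1/(2qh)$, and make two changes. First, a video at $J_s$ with $\lambda(v)=s-1$ has bonus $-\Delta_sp/(1-p)$. Second, after every round, one video is removed from each open site: the shown video at its site, and the first in a fixed order elsewhere.

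Call an outcome of the favorites and lifetimes *regular* if every site has at least $T$ videos of lifetime $S$. By the Chernoff bound, the probability $\eta$ of an irregular outcome is at most $(k+1)e^{-T/4}$. We end the game if an open site becomes empty, which cannot happen for a regular outcome.

**Lemma 4.** *Every regular outcome satisfies Assumption 1, and $\mu_t^*=\frac12+\Delta_s$ throughout phase $s$.*

*Proof:* In Version A, $\mu(v,\cdot)$ is a maximum of $1$-Lipschitz functions. In the other versions it is constant.

Suppose type $x$ arrives in phase $s$. All available videos at $J_{x,s}$ have bonus $\Delta_s$. Earlier favorites are closed and later ones have smaller bonuses, so these videos are exactly the maximizers. Any other video with a nonnegative bonus has gap at most $1/(2q)$ and lies at distance at least $1/q$.

An available video with a negative bonus occurs only in Version C, at a later favorite. Its distance from $J_s$ therefore exceeds $h$. Its bonus is at least $-hp\ge-1/2$, so its gap is at most $1/(2q)+hp=h$. ∎

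### B. Regret Analysis

**Lemma 5.** *Assume (6), and that at least $k/2$ sites are open in every phase. Consider any learner in Version A, or any $\rho$-local learner with $\rho<1/q$ in Version B or C. Some regular outcome gives $R_T\ge T/(32q)-3$.*

*Proof:* Define an *ideal game* with the same catalog rules. In its phase $s$, a reward of type $x$ has mean $\frac12+\Delta_s$ at site $J_{x,s}$ and mean $\frac12$ elsewhere.

*1) The real and ideal histories are within total variation distance $1/T$.* In Versions A and B, the two means of a video shown in phase $s$ differ only if $\lambda(v)>s$. The ideal history through phase $s$ depends on lifetimes only through $\min\{\lambda(v),s\}$. Thus each shown video has $\lambda(v)>s$ with probability at most $p$. The games can be coupled to agree except with probability $Tp=1/T$.

In Version C, no available video has been shown before. Given all favorites and the history in phase $s$, the lifetimes of the available videos are therefore independent and conditioned only on being at least $s$. A video at a later favorite $J_u$ has expected bonus
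$$p^{u-s}\Delta_u-p^{u-1-s}(1-p)\cdot\frac{\Delta_up}{1-p}=0.$$
At every other open site, the real and ideal means coincide. Since rewards are Bernoulli, the two histories have the same law.

*2) The ideal learner often misses the favorite.* Fix $s\ge1$ and a type $x$. Condition on the seed, the history before phase $s$, and the catalog at the start of that phase. In Version A, also condition on the other types' favorites in that phase. Then $J_{x,s}$ is uniform on $k'\ge k/2$ sites, and the number of videos at each site is determined for the whole phase.

Let $H_j$ count the plays of site $j$ for type $x$ in the phase. Let $\mathbb E_j$ denote expectation when $J_{x,s}=j$, and $\mathbb E_0$ expectation when this type's rewards in the phase are fair coins. In Version A, the other types' reward laws do not involve $J_{x,s}$. In Versions B and C, locality makes the sites shown to $x$ a function of its own rewards, so we consider only those rewards.

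In either case, the relative entropy from the fair-coin law to the law under $j$ is at most $\mathbb E_0H_j/q^2$, because
$$\mathrm{KL}\big(\tfrac12\,\big\|\,\tfrac12+\Delta_s\big)=-\tfrac12\ln(1-4\Delta_s^2)\le q^{-2}.$$
Pinsker's inequality gives $\mathbb E_jH_j\le\mathbb E_0H_j+\tau\sqrt{\mathbb E_0H_j/(2q^2)}$. Average over $j$, as in [10], and use $\sum_jH_j\le\tau\le kq^2/16$:
$$\frac1{k'}\sum_j\mathbb E_jH_j\le\tau\Big(\frac2k+\sqrt{\frac{\tau}{kq^2}}\Big)\le\frac\tau2 .$$

*3) Conclusion.* Let $Y$ be the sum of $\frac12+\Delta_s-r_t$ over the rounds played in phases $s\ge1$. With probability at least $1-\eta$, there are $SG\tau$ such rounds. In the ideal game, each miss contributes at least $1/(4q)$ in expectation, so
$$\mathbb EY\ge\frac{SG\tau}{4q}\Big(\frac12-\eta\Big)\ge\frac{T}{32q}-T\eta .$$
Since $|Y|\le T$, passing to the real game loses at most $2$. Discarding irregular outcomes loses at most $T\eta$, and $2T\eta\le1$ for large $T$. By Lemma 4, the regret on a regular outcome is at least the expectation of $Y$ given that outcome. ∎

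Let $R^*(T,n)$ be the minimax regret over oblivious instances that satisfy Assumption 1 and have at most $n$ videos.

**Theorem 3 (Minimax Regret).** *For $n\ge T^5$, put $\Lambda=\log n/\log T$ and*
$$\delta=\min\Big\{T^{-1/(d_*+2)},\ (\Lambda/T)^{1/(d_0+2)}\Big\}.$$
*There are constants $c,C>0$ such that*
$$c\,T\delta\le R^*(T,n)\le C\,T\delta\log^{3/2}T.$$
*With unrestricted catalog size, the minimax regret is $\Omega(\mathcal R(d_*))$ and $O(\mathcal R(d_*)\log^{3/2}T)$, for both oblivious and adaptive instances.*

*Proof:* Theorems 1 and 2 give the upper bounds. For the lower bound, use Version A with
$$q=\lceil3/\delta\rceil,\qquad S=\min\big\{\lfloor(\Lambda-3)/2\rfloor,\ \lceil k/(2G)\rceil\big\}.$$
Since $q\le4/\delta\le4T^{1/(d_0+2)}$, both $k$ and $G$ are $o(T)$, and so is $SG\le G+k/2$. Also, $\lfloor(\Lambda-3)/2\rfloor\ge\Lambda/7$ for $\Lambda\ge5$. Hence
$$SGkq^2\ge\min\Big\{\frac{\Lambda q^{d_0+2}}7,\ \frac{q^{d_*+2}}2\Big\}\ge\frac{81T}7,$$
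and (6) holds.

Before the last phase, at most $(S-1)G\le k/2$ grid sites are closed. The catalog has $2(k+1)T^{2S+1}\le T^{2S+3}\le n$ videos. Lemma 5 gives $R_T\ge T\delta/128-3$. Taking $n$ large proves the final claim. ∎

When $d_V>d_C$, the full rate $\mathcal R(2d_V)$ is reached once $\Lambda\ge T^{(d_V-d_C)/(2d_V+2)}$. This is an exponentially large catalog. Theorem 2 shows that a catalog of polynomial size cannot produce this effect with oblivious takedowns.

**Theorem 4 (Local Learners).** *In each of the following cases, every $\rho$-local learner with $\rho\le T^{-1/(d+2)}/5$ has regret $\Omega(\mathcal R(d))$ on some instance satisfying Assumption 1:*

*(a) $d=2d_V+d_C$, with an oblivious instance of unrestricted size;*

*(b) $d=d_0+\frac{d_V}{d_V+1}$, with an adaptive instance of at most $T^2$ videos.*

*Proof:* Take $q=\lceil3T^{1/(d+2)}\rceil$, so that $\rho<1/q$ and $kG=o(T)$. Both choices below have $S\le k$. To apply Lemma 5, it remains to check $SGkq^2\ge8T$ and the number of open sites.

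(a) Use Version B with $S=\lceil k/2\rceil$. At most $S-1\le k/2$ grid sites are closed before the last phase. Also, $SGkq^2\ge q^{d+2}/2\ge8T$.

(b) Use Version C with $h=q^{-1/(d_V+1)}/6$ and $S=\lfloor qh\rfloor$. For large $T$, we have $qh\ge1$ and $S\ge qh/2$. Each phase closes at most $(2qh+1)^{d_V}\le(3h)^{d_V}k$ grid sites, and
$$S(3h)^{d_V}\le3^{d_V}qh^{d_V+1}\le\tfrac1{12}.$$
Moreover, $SGkq^2\ge q^{d+2}/12\ge3^{4.5}T/12\ge8T$.

Finally, $p\ge1/2$ gives $p^{-S}\le e^{2S(1-p)}\le e$. The catalog therefore has at most $6T(k+1)\le T^2$ videos. ∎

The radii used by ACT and SACT satisfy the hypothesis for large $T$, so the theorem applies to the versions described in Section III-D.

Part (a) is tight up to logarithms. Run Algorithm 1 with each group counting only its own holdings in its draws, and choose feature vectors within clusters by a fixed rule. This learner is $\epsilon$-local. Lemma 3, applied to each group with $N=1$, gives $\mathbb EU=O(NK^2)$. The proof of Theorem 1 then gives $\tilde O(\mathcal R(2d_V+d_C))$ for $\epsilon$ of order $T^{-1/(2d_V+d_C+2)}$.

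## VII. Complexity and Comparison

In Algorithm 1, each group stores two cluster names, a few counters, and one running sum per order. Beyond the list of live clusters, the algorithm thus stores $O(N\log T)$ numbers, independently of the catalog size.

Table I compares the regret guarantees.

**TABLE I: The value of $d$ in the optimal regret $\mathcal R(d)$, ignoring logarithms**

| Catalog | Learners | $d$ | Source |
|---|---|---|---|
| Fixed | All | $d_V+d_C$ | [1], [4], [5] |
| Oblivious takedowns, polynomial size $n\ge T^5$ | All | $d_V+d_C$ | Theorem 3 |
| Takedowns, unrestricted size | All | $d_V+\max\{d_V,d_C\}$ | Theorems 1 and 3 |
| Takedowns, unrestricted size | Local | $2d_V+d_C$ | Theorem 4(a) |
| Adaptive takedowns, at most $T^2$ videos | Local | At least $d_0+\frac{d_V}{d_V+1}$ | Theorem 4(b) |

## VIII. Conclusions

Under the smoothness assumptions of [1], the fixed-catalog regret exponent survives arbitrary takedowns from catalogs of unrestricted size exactly when $d_C\ge d_V$. On such catalogs, attaining the optimal exponent requires feedback from outside the user's neighborhood, and copying other groups in proportion to popularity is enough.

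We have not closed the logarithmic gap. We have also not determined how adaptive minimax regret depends on catalog size when $d_V>d_C$, or how the rates improve when the near-optimal videos occupy a set of dimension smaller than $d_V$.
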